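# How Far Does a Large Margin Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

*If an embedding separates every set of $k$ documents with a large margin, which larger sets can it retrieve?* Bangachev, Bresler, Kogan and Polyanskiy [BBKP26] name compositional generalization as a main reason to maximize the margin. Their guarantee, however, reaches only sets of size $k+O(\sqrt k)$, even at the best possible margin. We determine the exact answer. Measure a margin $m$ by its *deficiency* $\varepsilon=1-4km^2/(1-m)^2$. Every set of size $K$ is retrievable when $k<K<1+(k-1)/\varepsilon$, and this can fail for the first larger $K$. Typical sets behave much better. For small $\varepsilon$ and a large corpus, almost every set of size up to $k/\varepsilon^2$, ignoring logarithmic factors, is retrieved by a query that is additive over its documents. Consequ, when $k\log^5 n\lesssim d\le n^{1/30}$, every maximal-margin embedding of $n$ documents in dimension $d$ retrieves almost all sets of size $d/\log^3 n$, even if it was optimized only for $k=1$. No embedding does so for sets of size above $d$. The proofs rest on a sharp form of Maurey's lemma and on testing the margin against positive semidefinite kernels.

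## 1 Introduction

### 1.1 Background and Motivation

A retrieval system embeds its documents once and then faces queries unlike those it was trained on. A basic example is a disjunction of training queries, which has more relevant documents than any one of them. Whether some query vector can answer it depends only on the document vectors.

In the top-$k$ model of [WBNL25], the paper [BBKP26] shows that dimension $O(k\log n)$ suffices for a nearly optimal margin. It also shows that a larger margin makes some sets of more than $k$ documents retrievable, but the gain is a vanishing fraction of $k$. It does not cover the union of two disjoint training sets. This leads to the question:

> *Q: How much compositional generalization does a large margin force?*

We show that it forces much more, and that worst-case and typical sets obey different laws.

> *Informal Main Result: A margin within a factor $1-\varepsilon$ of optimal on sets of size $k$ makes all sets of size about $k/\varepsilon$ retrievable, and almost all sets of size about $k/\varepsilon^2$. Both exponents are optimal.*

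### 1.2 Mathematical Model and Problem Formulation

**Retrieval Model.** We use the model of [BBKP26]. A *margin-$m$ embedding of $S_{n,k}$*, for $0<m<1$, consists of unit vectors $V_1,\dots,V_n$ and a unit vector $U_T$ for each $k$-set $T\subseteq[n]$, such that

$$\langle U_T,V_i\rangle\ge m\ \text{ for } i\in T,\qquad \langle U_T,V_i\rangle\le -m\ \text{ for } i\notin T.$$

The largest margin in dimension $d$ is $\mathsf m^{\mathsf{rd}}(d,S_{n,k})$. Write $\operatorname{conv}_B$ for the convex hull of $\{V_i\}_{i\in B}$ and $\bar V_B$ for their mean, and let $\bar V=\bar V_{[n]}$. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Definition 1.** The *gap* of a set $S\subset[n]$ is

$$\operatorname{gap}(S)=\max_{\|h\|=1}\Big(\min_{i\in S}\langle h,V_i\rangle-\max_{u\notin S}\langle h,V_u\rangle\Big).$$

We call $S$ *retrievable* if its gap is positive. This holds exactly when $\operatorname{conv}_S$ and $\operatorname{conv}_{[n]\setminus S}$ are disjoint, and the gap is then their distance.

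**Deficiency.** It is convenient to reparametrize the margin by

$$\gamma=\frac{2m}{1-m},\qquad \varepsilon=1-k\gamma^2 .$$

We call $\varepsilon$ the *deficiency*. It vanishes at $m=1/(2\sqrt k+1)$, which agrees with the optimal margin $(1+o_k(1))/(2\sqrt k)$ found in [BBKP26]. For large $k$, a fraction $\mu$ of the optimal margin corresponds to $\varepsilon=1-\mu^2+o_k(1)$.

**Problem 1.** For which $K$ does every embedding of $S_{n,k}$ with deficiency $\varepsilon$ retrieve all $K$-sets? For which $K$ does it retrieve almost all of them?

**A Preliminary Observation.** Let $|T|=k$. Taking the inner product with $U_T$ gives

$$\|x-sy\|\ge(1+s)m\qquad\text{for all } x\in\operatorname{conv}_T,\ y\in\operatorname{conv}_{[n]\setminus T},\ s\ge0. \tag{1}$$

For $s=1+\gamma$ the right side equals $\gamma$. Our positive results use the margin only through (1).

### 1.3 Prior Work

**Margin and Compositional Generalization.** The only earlier bound for Problem 1 that we know of is the following.

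**Theorem 1.1** ([BBKP26, Appendix G]). *In a margin-$m$ embedding of $S_{n,k}$, every proper subset $S$ with $k\le|S|\le k+k\gamma$ is weakly separated from its complement by a hyperplane.*

Wang et al. [WYL+26] compute the largest gap that all $k$-sets can have simultaneously. Uselis, Dittadi and Oh [UDO26] study, in a different model, which geometry is necessary for compositional generalization.

**Compressed Sensing.** There are several ways to pass from one sparsity level to another under isometry assumptions [NT09, CZ14, Oli16]. It is also known that incoherent dictionaries of small operator norm handle random supports far larger than worst-case supports [SV07, Tro08, CP09]. The last step of our proof of Theorem 1.4 is an argument of that kind. The margin, however, supplies neither assumption. For example, appending a coordinate $\pm\sqrt\varepsilon$ to every document and renormalizing costs only $O(\varepsilon)$ in deficiency, yet can create a covariance eigenvalue of order $\varepsilon$.

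**Approximate Carathéodory Theorems.** Maurey's lemma [Pis81] approximates a convex combination of unit vectors by $k$ of them with squared error $1/k$; see also [ABMT20]. We need the exact error when there are $K$ vectors, measured from an arbitrary target. Our Lemma 2 contains Euler's inequality for simplices [KT79]. We claim no priority for its special case $p=x$.

### 1.4 Results

**Part 1: Main Result.** Our first theorem answers the worst-case question.

**Theorem 1.2.** *Let $k<K<n$. If an embedding of $S_{n,k}$ has deficiency*

$$\varepsilon<\frac{k-1}{K-1},$$

*then every set $S$ of size $K$ is retrievable. Moreover, with $v=\frac{K-k}{k(K-1)}$,*

$$\operatorname{gap}(S)\ge\frac{(1-m)(\gamma-\sqrt v)}{1+\sqrt v}>0\qquad\text{and}\qquad \operatorname{gap}(S)^2\ge4m^2-v .$$

At a fraction $\mu$ of the optimal margin, Theorem 1.1 reaches size about $k+\mu\sqrt k$, while Theorem 1.2 reaches about $k/(1-\mu^2)$. For $k=100$ and $m=0.045$, the guarantee rises from $109$ documents to $885$.

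The proof of Theorem 1.1 adds up the queries of all $k$-subsets of $S$. We instead take a point common to the two convex hulls and sparsify it, which contradicts (1). See Section 2.

**Part 2: Impossibility Results.** The threshold is exact for every $k$ and $K$. Restricting the dimension does not substantially improve it.

**Theorem 1.3.** *Let $k<K\le n/2$.*

1. *There is an embedding of $S_{n,k}$ with deficiency $\frac{k-1}{K-1}$ in which some $K$-set is not retrievable.*
2. *If $K\ge3$, there is such an embedding in dimension $d$ with deficiency at most $\frac{k-1}{K-1}+C\sqrt{k\log n/d}$, provided this number is less than $1$.*

In the example above, size $886$ can therefore fail. The proof is in Section 3.

**Part 3: Typical Sets.** Allowing a small fraction of exceptional sets doubles the exponent.

**Theorem 1.4.** *Let $0<\varepsilon\le c/\log^2n$ and $n\ge(k/\varepsilon)^{30}$. For every embedding of $S_{n,k}$ with deficiency at most $\varepsilon$, there is an orthogonal projection $P$ with the following property. If*

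$$1\le K\le\frac{c\,k}{\varepsilon^2\,\log(k/\varepsilon)\,\log n},$$

*then all but an $n^{-1/2}$ fraction of the $K$-sets $S$ are retrieved, with gap at least $c/\sqrt K$, by the direction of*

$$h_S=\sum_{i\in S}P(V_i-\bar V).$$

The theorem makes no assumption on the dimension or on how the embedding was produced. The original queries $U_T$ may depend on $T$ arbitrarily, but the new ones are additive.

The main step shows that no subspace of dimension about $k/\varepsilon^2$ carries much of the variance of the documents. The difficulty is that the margin constrains correlations from one side only. We handle this by adding the entrywise square of a test kernel to the kernel itself. This limits its negative entries and keeps it positive semidefinite. See Section 4.

**Part 4: Maximal-Margin Embeddings.** Together, these theorems describe what maximizing the margin in a given dimension achieves.

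**Corollary 1.** *Let $Ck\log^5n\le d\le n^{1/30}$. Every embedding attaining $\mathsf m^{\mathsf{rd}}(d,S_{n,k})$ has deficiency at most $\varepsilon_d=C_0\sqrt{k\log n/d}$, where $C_0$ is an absolute constant. Among $d$-dimensional embeddings with deficiency at most $\varepsilon_d$:*

1. *If $k\ge2$, each retrieves all $K$-sets for $k\le K\le c\sqrt{kd/\log n}$.*
2. *Some embedding fails on a set of size $1+\lceil\sqrt{kd/\log n}\,\rceil$.*
3. *Each retrieves all but an $n^{-1/2}$ fraction of the $K$-sets for $K\le cd/(\log d\,\log^2n)$.*
4. *None retrieves more than an $O(d/n)$ fraction of the $K$-sets for $d<K\le n/2$.*

Up to logarithmic factors, the size of the typical sets that such an embedding retrieves is thus set by the dimension, and does not depend on $k$. Item 4 also shows that the bound $k/\varepsilon^2$ in Theorem 1.4 is optimal up to logarithmic factors. The proof is in Section 5.

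## 2 All Sets: Proof of Theorem 1.2

We need two geometric lemmas. The first removes one vector from a convex combination.

**Lemma 1.** *Let $K\ge3$, and let $x=\sum_{i=1}^K\lambda_iV_i$ be a convex combination of unit vectors with all $\lambda_i>0$. Put $x_i=(x-\lambda_iV_i)/(1-\lambda_i)$. Then for some $i$,*

$$K(K-2)\,\|x_i-x\|^2\le1-\|x_i\|^2 .$$

*Proof.* Let $A=K(K-2)$, $a_i=\|V_i-x_i\|^2$ and $\sigma=1-\|x\|^2$. Since $x=\lambda_iV_i+(1-\lambda_i)x_i$, we have $\|x_i-x\|^2=\lambda_i^2a_i$ and

$$\sigma=(1-\lambda_i)(1-\|x_i\|^2)+\lambda_i(1-\lambda_i)a_i .$$

If the claim fails, then $\sigma<\lambda_i(1-\lambda_i)(1+A\lambda_i)a_i$ for every $i$. Hence

$$\sigma=\sum_i\lambda_i\|V_i-x\|^2=\sum_i\lambda_i(1-\lambda_i)^2a_i>\sigma\sum_i\frac{1-\lambda_i}{1+A\lambda_i}.$$

The function $\lambda\mapsto(1-\lambda)/(1+A\lambda)$ is convex on $[0,1]$ and equals $1/K$ at $\lambda=1/K$. So the last sum is at least $1$, a contradiction. ∎

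**Lemma 2 (Sharp Maurey Lemma).** *Let $1\le k\le K$ with $K\geq 2$, and put $v_K=\frac{K-k}{k(K-1)}$. Let $x$ lie in the convex hull of $K$ unit vectors, and let $p$ be any point. Then some convex combination $\hat x$ of at most $k$ of these vectors satisfies*

$$\|\hat x-p\|^2\le\|x-p\|^2+v_K(1-\|x\|^2).$$

*Proof.* Denote the right side by $F_K(x)$. If $k=1$, then $v_K=1$. For $x=\sum\lambda_iV_i$ we get $F_K(x)=\sum\lambda_i\|V_i-p\|^2$, so some $V_i$ works.

Let $k\ge2$ and induct on $K$. The case $K=k$ is trivial. For $K>k$, direct calculation gives

$$v_K-v_{K-1}=\frac{1-v_K}{K(K-2)}\ge0 .$$

We may assume that $x$ minimizes $F_K$ over the hull. It suffices to find $x'$ in the hull of $K-1$ of the vectors with $F_{K-1}(x')\le F_K(x)$. If $x$ already lies in such a hull, take $x'=x$.

Otherwise all coefficients of $x$ are positive, so $x$ is in the relative interior of the hull. The gradient of $F_K$ at $x$ is then orthogonal to the hull. Let $x'$ be the point given by Lemma 1. As $F_K$ is quadratic,

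$$F_K(x')=F_K(x)+(1-v_K)\|x'-x\|^2 .$$

Therefore

$$F_{K-1}(x')=F_K(x)+(1-v_K)\Big(\|x'-x\|^2-\frac{1-\|x'\|^2}{K(K-2)}\Big)\le F_K(x).\qquad∎$$

*Proof of Theorem 1.2.* Since $kv=1-\frac{k-1}{K-1}$, the hypothesis says that $\gamma>\sqrt v$. Let $x\in\operatorname{conv}_S$ and $y\in\operatorname{conv}_{[n]\setminus S}$ be a closest pair, at distance $g$.

Fix $s\ge0$ and apply Lemma 2 with $p=sy$. The resulting $\hat x$ lies in $\operatorname{conv}_T$ for some $k$-set $T\subset S$. By (1),

$$(1+s)m\le\big(\|x-sy\|^2+v(1-\|x\|^2)\big)^{1/2}. \tag{2}$$

Taking $s=1$ gives $g^2\ge4m^2-v$.

Now take $s=1+\sqrt v$. Then $\|x-sy\|\le\sqrt v\,\|x\|+sg$. By the triangle inequality in $\mathbb R^2$, the right side of (2) is at most $\sqrt v+sg$. Thus

$$sg\ge(2+\sqrt v)m-\sqrt v=(1-m)(\gamma-\sqrt v)>0.\qquad∎$$

## 3 Impossibility Results: Proof of Theorem 1.3

The second part uses two known results.

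**Fact 1** ([BBKP26, Lemma 1]). *Let $\sigma_i\in\{\pm1\}$. If every point of $\operatorname{conv}\{\sigma_iV_i\}$ has norm at least $m>0$, then some unit vector $U$ has $\sigma_i\langle U,V_i\rangle\ge m$ for all $i$.*

**Fact 2** (Matrix deviation inequality [LMPV17]). *Let $G$ be a standard Gaussian matrix with $r$ rows, $g$ a standard Gaussian vector, and $\mathcal X$ a bounded set. Then*

$$\mathbb E\sup_{x\in\mathcal X}\big|\|Gx\|-\sqrt r\,\|x\|\big|\le C\,\mathbb E\sup_{x\in\mathcal X}|\langle g,x\rangle| .$$

*Proof of Theorem 1.3, part 1.* Choose $m$ so that $\gamma^2=v=\frac{K-k}{k(K-1)}$. The deficiency is then $\frac{k-1}{K-1}$.

Split $[n]$ into two blocks, of sizes $K$ and $n-K$. In a block of size $N$, let the unit vectors $t_i$ form a regular simplex. They sum to zero and have pairwise inner products $-1/(N-1)$. Place the two simplices in orthogonal subspaces and set

$$V_i=(\sqrt{1-m}\;t_i,\ \sqrt m).$$

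Both blocks have mean $(0,\sqrt m)$, so the first block is not retrievable.

It remains to construct the queries. Suppose a $k$-set $T$ meets a block of size $N\ge K$ in a set $J$ of size $j\ge1$. The vector $\frac{N-1}{N-j}\sum_{i\in J}t_i$ has inner product $1$ with $t_i$ for $i\in J$, and nonpositive inner product with every other $t_i$. Its squared norm is

$$j\,\frac{N-1}{N-j}\le j\,\frac{K-1}{K-k}.$$

Let $g_T$ be the sum of these vectors over the blocks that $T$ meets, so $\|g_T\|^2\le1/v$. Put

$$U_T=\Big(\frac{2m}{\sqrt{1-m}}\,g_T,\ -\sqrt m\Big).$$

Its scores are at least $m$ on $T$ and at most $-m$ elsewhere. Also $\|U_T\|^2\le(1-m)\gamma^2/v+m=1$, so normalizing it can only increase the margin. ∎

*Proof of Theorem 1.3, part 2.* Start from the embedding above and apply Fact 2 to $\mathcal X=\operatorname{conv}\{\pm V_i\}$. The expectation on the right is at most $\sqrt{2\log 2n}$. We obtain a linear map $L$ into $\mathbb R^{d-2}$ with

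$$\big|\|Lx\|-\|x\|\big|\le\eta:=C'\sqrt{\log n/d}\qquad\text{for all }x\in\mathcal X .$$

Take $C=18C'$ in the statement, so that $\eta<1$. Put $V_i'=LV_i/(1+3\eta)$. By linearity, the two blocks still have the same mean.

We must restore unit norms without changing these means. The missing lengths $r_i=(1-\|V_i'\|^2)^{1/2}$ satisfy

$$4\eta+8\eta^2\le(1+3\eta)^2r_i^2\le8\eta+8\eta^2,$$

so they are within a factor $\sqrt2$ of each other. Each block has at least three elements, so its lengths $r_i$ are the sides of a closed planar polygon. Append the corresponding edge vectors to the $V_i'$. This gives unit vectors in $\mathbb R^d$ whose two block means agree.

Fix a $k$-set $T$ and its sign pattern. Every signed convex combination of the original vectors has norm at least $m$. The same combination of the new vectors has norm at least $(m-\eta)/(1+3\eta)\ge m-2\eta$, since $m\le1/3$.

As a function of the margin, the deficiency has derivative of absolute value at most $9\sqrt k$ on $[0,1/(2\sqrt k+1)]$. Hence the margin $m-2\eta$ is positive and has deficiency at most $\frac{k-1}{K-1}+18\sqrt k\,\eta$. Fact 1 supplies the queries. ∎

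## 4 Almost All Sets: Proof of Theorem 1.4

By lowering $m$, assume that $k\gamma^2=1-\varepsilon$. In particular $\gamma\le1$. Throughout this section,

$$q=k/\varepsilon,\qquad \kappa=10^{-3},\qquad X_i=V_i-\bar V,$$

and $b$ is an even integer in $[q^4,2q^4]$. By choosing $c$ small, we may assume that $\varepsilon$ is below, and $q$ above, any fixed constant.

### 4.1 Testing the Margin Against a Kernel

Let $B\subset[n]$ have size $b$ or $2b$, and write $X_i^B=V_i-\bar V_B$. In this subsection and the next, $i,u,i_1,\dots,i_k$ are independent and uniform in $B$ whenever they appear under an expectation.

Call $\phi:B\times B\to\mathbb R$ *admissible* if:

- (a) all its row means and column means vanish;
- (b) $|\phi(i,i)|\le q^2$ and $\mathbb E_u|\phi(i,u)|\le q^2$ for every $i$;
- (c) the random function $z(u)=1+\frac1k\sum_{a=1}^k\phi(i_a,u)$ satisfies $\mathbb E\max(-z(u),0)\le q^{-2}$.

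The function $z$ is nearly a probability density. It describes a mixture of irrelevant documents that imitates the relevant documents $i_1,\dots,i_k$. The margin limits how well this can work.

**Lemma 3.** *If $\phi$ is admissible and $w_i=\mathbb E_u\,\phi(i,u)X_u^B$, then*

$$2\,\mathbb E\langle X_i^B,w_i\rangle-\mathbb E\|w_i\|^2\le2\varepsilon .$$

*Proof.* Let $s=1+\gamma\le2$ and $T=\{i_1,\dots,i_k\}$. Define

$$f(u)=1+\frac1{sk}\sum_a\phi(i_a,u),\qquad x=\frac1k\sum_aV_{i_a},\qquad y=\mathbb E_uf(u)V_u .$$

By (a), $\mathbb E_uf(u)=1$ and

$$x-sy=-\gamma\bar V_B+\frac1k\sum_a(X^B_{i_a}-w_{i_a}).$$

The summands are independent with mean zero, so

$$\mathbb E\|x-sy\|^2=\gamma^2\|\bar V_B\|^2+\frac1k\,\mathbb E\|X_i^B-w_i\|^2. \tag{3}$$

Let $\eta=\mathbb E_u\big[|f(u)|\,\mathbf 1\{u\in T\text{ or }f(u)<0\}\big]$. Since $f$ is a convex combination of $z$ and $1$, conditions (b) and (c) give

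$$\mathbb E\eta\le q^{-2}+k(1+q^2)/b .$$

Thus $8\sqrt k\,\mathbb E\eta\le\varepsilon$ for large $q$.

The function $f$ is within $2\eta$ in $L^1$ of a probability density supported on $B\setminus T$. So $y$ is within $2\eta$ of $\operatorname{conv}_{B\setminus T}$. If $|T|<k$, complete $T$ to a $k$-set using documents outside $B$. Then (1) gives $\|x-sy\|\ge\gamma-4\eta$, and hence $\|x-sy\|^2\ge\gamma^2-8\gamma\eta$.

Combine this with (3), and use $1-\|\bar V_B\|^2=\mathbb E\|X_i^B\|^2$ and $k\gamma\le\sqrt k$. We get

$$\mathbb E\|X_i^B-w_i\|^2\ge(1-\varepsilon)\,\mathbb E\|X_i^B\|^2-\varepsilon .$$

Expanding the left side and using $\mathbb E\|X_i^B\|^2\le1$ finishes the proof. ∎

### 4.2 Three Kernels

**Lemma 4 (No Clusters).** *Every set $B_1$ of size $b$ has $\|\bar V_{B_1}-\bar V\|^2\le8\varepsilon$. Consequently, for any vector $p$, fewer than $b$ documents satisfy $\langle X_i,p\rangle>3\sqrt\varepsilon\,\|p\|$.*

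*Proof.* Let $B_2$ be disjoint from $B_1$ and of size $b$. On $B=B_1\cup B_2$, let $\chi$ equal $1$ on $B_1$ and $-1$ on $B_2$. The kernel $\phi(i,u)=\chi(i)\chi(u)$ is admissible, with $z\ge0$.

Here $w_i=\chi(i)\Delta$, where $\Delta=(\bar V_{B_1}-\bar V_{B_2})/2$. Lemma 3 gives $\|\Delta\|^2\le2\varepsilon$. Averaging over $B_2$ yields $\|\bar V_{B_1}-\bar V_{[n]\setminus B_1}\|\le\sqrt{8\varepsilon}$, and $\bar V$ lies on the segment between these two means.

For the last claim, the mean of $b$ such documents would violate the first claim. ∎

**Lemma 5 (Few Correlated Pairs).** *At most $b+b^2$ documents $i$ have $\langle X_i,X_u\rangle>\kappa$ for some $u\ne i$.*

*Proof.* Consider the graph of these pairs. Suppose it contains a matching with $b/2$ edges. Let $B$ be its vertex set and $i'$ the partner of $i$.

The kernel $\phi(i,u)=\sqrt\varepsilon\,(b\,\mathbf 1\{u=i'\}-1)$ is admissible, with $z\ge0$ and $w_i=\sqrt\varepsilon\,X^B_{i'}$. Lemma 3 gives $\mathbb E\langle X_i^B,X_{i'}^B\rangle\le\frac32\sqrt\varepsilon$. By Lemma 4,

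$$\mathbb E\langle X_i,X_{i'}\rangle\le\tfrac32\sqrt\varepsilon+8\varepsilon<\kappa,$$

a contradiction.

A maximal matching therefore has fewer than $b$ vertices, and these meet every edge. All degrees are below $b$ by Lemma 4, because $\|X_u\|\le2$ and $6\sqrt\varepsilon<\kappa$. ∎

The third kernel is the main step. Set

$$\theta=\frac{16\varepsilon}{\kappa^4}\le\frac12,\qquad D=\Big\lfloor\frac{k}{96\,\theta^2\log q}\Big\rfloor=\Theta\Big(\frac{k}{\varepsilon^2\log q}\Big).$$

Note that $1\le D\le q^2/96$.

**Lemma 6 (High Effective Dimension).** *Let $Q$ be an orthogonal projection of rank at most $D$. Then fewer than $b$ documents have $\|QX_i\|>\kappa$.*

*Proof.* Let $B$ be any set of size $b$. Put $Y_i=QX_i^B$, $\Sigma=\mathbb E\,Y_iY_i^\top$ and $t=\operatorname{tr}\Sigma\le1$. We show that $t\le\kappa^2/2$. Lemma 4 then gives $\mathbb E\|QX_i\|^2\le t+8\varepsilon\le\kappa^2$, which proves the claim.

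*The kernel.* Let

$$\Pi(i,u)=Y_i^\top(\Sigma+I/D)^{-1}Y_u,\qquad \ell_u=\mathbb E_i\,\Pi(i,u)^2 .$$

Then $|\Pi(i,u)|\le4D$ and $\ell_u\le\Pi(u,u)\le4D$. Define

$$\phi=\theta\,\Pi+\frac{\Psi}{16D},\qquad \Psi(i,u)=\Pi(i,u)^2-\ell_i-\ell_u+\mathbb E\ell .$$

Condition (a) holds by construction. Condition (b) holds because $|\phi|\le4D\le q^2$.

*Condition (c).* Fix $u$ and let $\xi_a=\Pi(i_a,u)$. These variables are independent, with mean zero and variance at most $4D$. Since $\Psi(i,u)\ge\Pi(i,u)^2-8D$,

$$z(u)\ge\frac12+\frac1k\sum_a\Big(\theta\xi_a+\frac{\xi_a^2}{16D}\Big). \tag{4}$$

Each summand is at least $-4D\theta^2\ge-k$, so $z(u)\ge-k$.

We bound the probability that $z(u)<0$ by a standard self-normalization argument, as in [BT08]. Put $\alpha=1/(8D\theta)$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$, so

$$\mathbb E\exp\big(-\alpha\xi_a-\alpha^2\xi_a^2/2\big)\le e^{2D\alpha^2}.$$

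By (4), the event $z(u)<0$ implies $\sum_a(\alpha\xi_a+\alpha^2\xi_a^2/2)<-4kD\alpha^2$. By Markov's inequality, its probability is at most

$$e^{-2kD\alpha^2}=e^{-k/(32D\theta^2)}\le q^{-3}.$$

Thus $\mathbb E\max(-z(u),0)\le kq^{-3}\le q^{-2}$, and $\phi$ is admissible.

*Applying the test.* View kernels as operators on $L^2(B)$ with the uniform measure, acting coordinatewise on vector-valued functions. If $\lambda_j$ are the eigenvalues of $\Sigma$, the nonzero eigenvalues of $\Pi$ are among the numbers $\lambda_j/(\lambda_j+1/D)$. So $0\preceq\Pi\preceq I$.

The entrywise square of $\Pi$ is positive semidefinite by the Schur product theorem. It is nonnegative with row means at most $4D$, so its operator norm is at most $4D$. The operator $\Psi$ is its compression to mean-zero functions. Hence

$$0\preceq\theta\Pi\preceq\phi\preceq I,$$

and the operator $2\phi-\phi^2$ dominates $\phi$, and so also $\theta\Pi$. Lemma 3 now gives

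$$2\varepsilon\ge\theta\langle X^B,\Pi X^B\rangle\ge\theta\langle Y,\Pi Y\rangle=\theta\sum_j\frac{\lambda_j^2}{\lambda_j+1/D}\ge\frac{\theta t^2}{t+1}\ge\frac{\theta t^2}2 .$$

The second-to-last step is Cauchy–Schwarz, using that at most $D$ eigenvalues are nonzero. By the choice of $\theta$, we get $t\le\kappa^2/2$. ∎

### 4.3 Retrieving a Random Set

*Proof of Theorem 1.4.* We first show that $\|X_i\|\ge0.1$ for all $i$. Choose $2k$ distinct documents $i_1,u_1,\dots,i_k,u_k$ uniformly at random. The differences $V_{i_a}-V_{u_a}$ are uncorrelated by symmetry. So (1) with $s=1$ gives

$$4m^2\le\mathbb E\Big\|\frac1k\sum_a(V_{i_a}-V_{u_a})\Big\|^2=\frac{2n}{k(n-1)}\,(1-\|\bar V\|^2).$$

Since $m\ge\gamma/3$, we have $4km^2\ge\frac49(1-\varepsilon)$. It follows that $\|\bar V\|\le0.9$, as needed.

*The projection.* Let $Q$ project onto the eigenvectors of $\frac1n\sum_iX_iX_i^\top$ with eigenvalue above $1/D$. This matrix has trace at most $1$, so $Q$ has rank at most $D$. Put $P=I-Q$ and $W_i=PX_i$. For every document $u$,

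$$\frac1n\sum_i\langle W_i,X_u\rangle=0,\qquad \frac1n\sum_i\langle W_i,X_u\rangle^2\le\frac4D. \tag{5}$$

Call $i$ *good* if $\|QX_i\|\le\kappa$ and $\langle X_i,X_u\rangle\le\kappa$ for all $u\ne i$. By Lemmas 5 and 6, all but $3b^2$ documents are good. A good document satisfies

$$\langle W_i,X_i\rangle\ge0.01-\kappa^2\ge9\kappa,\qquad \langle W_i,X_u\rangle\le3\kappa\quad\text{for }u\ne i. \tag{6}$$

For each $u$, define

$$E_u=\{i:|\langle W_i,X_u\rangle|>6\sqrt\varepsilon\},\qquad \zeta_u(i)=\langle W_i,X_u\rangle\,\mathbf 1\{i\notin E_u\}.$$

Lemma 4 with $p=\pm PX_u$ shows that $|E_u|<2b$. By (6), every good $i$ belongs to $E_i$.

*The random set.* Draw $j_1,\dots,j_K$ independently and uniformly from $[n]$, and note that $K\le q^2$. Consider three events.

1. Every $j_a$ is good. This fails with probability at most $3b^2K/n$.
2. For every $u$, at most one index $a$ has $j_a\in E_u$. This fails with probability at most $n\binom K2(2b/n)^2\le2K^2b^2/n$.
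3. For every $u$, we have $|\sum_a\zeta_u(j_a)|\le2\kappa$.

For the third event, (5) shows that the mean of the sum has absolute value at most $8bK/n\le\kappa$. By Bernstein's inequality, a given $u$ fails with probability at most

$$2\exp\Big(-\frac{\kappa^2/2}{4K/D+4\kappa\sqrt\varepsilon}\Big).$$

The hypotheses make both $K/D$ and $\sqrt\varepsilon$ at most a small constant times $1/\log n$. So this probability is at most $n^{-2}$.

All three events therefore hold except with probability $21q^{12}/n\le n^{-1/2}$. The first two force the $j_a$ to be distinct. Conditioned on distinctness, $S=\{j_1,\dots,j_K\}$ is a uniform $K$-set. It remains to show that the three events imply retrieval.

*The scores.* If $u\in S$, the only sample in $E_u$ is $u$ itself, so (6) gives $\langle h_S,X_u\rangle\ge9\kappa-2\kappa=7\kappa$. If $u\notin S$, at most one sample lies in $E_u$, so $\langle h_S,X_u\rangle\le3\kappa+2\kappa=5\kappa$. Replacing $X_u$ by $V_u$ shifts all scores equally. Finally,

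$$\|h_S\|^2=\sum_{u\in S}\langle h_S,X_u\rangle\le K(4+2\kappa)\le5K .$$

The direction of $h_S$ thus retrieves $S$ with gap at least $2\kappa/\sqrt{5K}$. ∎

## 5 Maximal Margin: Proof of Corollary 1

Apply part 2 of Theorem 1.3 with $K=1+\lceil\sqrt{kd/\log n}\,\rceil$. Since $\frac{k-1}{K-1}\le\sqrt{k\log n/d}$, the resulting embedding has deficiency at most $\varepsilon_d$ for a suitable $C_0$. This proves item 2. A maximal-margin embedding has deficiency no larger than this one.

Item 1 follows from Theorem 1.2. For item 3, the assumptions on $d$ give $\varepsilon_d\le c/\log^2n$ and $k/\varepsilon_d\le d\le n^{1/30}$. So Theorem 1.4 applies.

For item 4, hyperplanes cut out at most $2\sum_{j\le d}\binom{n-1}j\le4\binom nd$ subsets of $n$ points in $\mathbb R^d$ [Cov65]. For $d<K\le n/2$, we have $\binom nK\ge\binom nd\frac{n-d}{d+1}$. The retrievable fraction is therefore at most $4(d+1)/(n-d)$. ∎

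## 6 Limitations

Theorem 1.2 and part 1 of Theorem 1.3 settle the worst-case question exactly. Theorem 1.4 loses logarithmic factors, and it needs $\varepsilon\lesssim1/\log^2n$ and a large corpus. We have not optimized its constants. Whether a law of order $k/\varepsilon^2$ holds for fixed $\varepsilon$ as $n\to\infty$ remains open.

The failing embedding in Corollary 1 has small deficiency but need not be an exact maximizer. Exact maximizers might do better in the worst case. Finally, our results show that suitable query vectors exist. They do not show that a trained query encoder will produce them.
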